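# Minimax-Optimal Maximum Entropy Exploration via Optimistic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy exploration asks an agent in an unknown environment to find a policy whose state-action occupancy measures have the largest Shannon entropy. The optimal sample complexity of this problem has remained open, and the best known bounds scale as $\epsilon^{-2}$ in the accuracy $\epsilon$. We show that in episodic MDPs with $S$ states, $A$ actions and horizon $H$, the minimax sample complexity is $\widetilde\Theta(H^3SA/\epsilon)$. The upper bound holds for every $\epsilon\in(0,1]$, has no lower-order term, and needs neither a simulator nor a coverage assumption. Our algorithm builds on the framework of Lin, Magd and Vaswani (2026), which turns a factorized occupancy estimate into a pseudo-reward and evaluates it optimistically. We show that for the entropy, the factorization makes the policy update a contraction, and unbiased evaluation noise costs $H$ times less than squared bias. In bilinear MDPs with feature dimensions $d_\phi$ and $d_\psi$, the same analysis gives $\widetilde{\mathcal O}((H^5d_\phi+H^2d_\psi)/\epsilon)$, with only polylogarithmic dependence on $S$ and $A$.

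## 1 Introduction

When rewards are absent or too sparse to guide learning, a natural goal for a reinforcement learning (RL) agent is to spread its visits as evenly as the dynamics allow. Hazan et al. (2019) formalized this goal as maximum entropy exploration. We study the episodic formulation of Tiapkin et al. (2023), called maximum visitation entropy exploration (MVEE). Its objective is the sum, over the $H$ steps, of the entropies of the state-action occupancy measures.

However, the number of trajectories that MVEE requires has not been determined. Improving on Hazan et al. (2019), Cheung (2019) and Zahavy et al. (2021), Tiapkin et al. (2023) proved the two bounds

$$
\widetilde{\mathcal O}\Big(\frac{H^3S^2A}{\epsilon^2}\Big)\qquad\text{and}\qquad\widetilde{\mathcal O}\Big(\frac{H^2SA}{\epsilon^2}+\frac{H^8S^4A}{\epsilon}\Big).
$$

They obtained an $\epsilon^{-1}$ rate for the entropy of the whole trajectory, which satisfies a Bellman equation, and left the optimal rate for MVEE open. To our knowledge, their bounds are still the best available, and no lower bound is known. The difficulty is that the gradient of the visitation entropy depends on the unknown occupancy measure and is unbounded.

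Lin, Magd and Vaswani (2026) recently gave a method for objectives whose gradient depends on the occupancy measure. They write this measure as the known policy times a low-dimensional state factor, estimate only the latter, and feed the resulting pseudo-reward to optimistic policy optimization. They control the data-dependent value functions by comparing them with counterparts defined by the true model. Their guarantees concern Lipschitz and smooth utilities and are of order $\epsilon^{-2}$, so they do not cover the Shannon entropy. We use their approach to answer the following question:

*How many trajectories are necessary and sufficient for maximum entropy exploration?*

**Contribution 1.** In Section 3, we develop optimistic entropy policy optimization (OEPO). It reduces MVEE to $\widetilde{\mathcal O}(H)$ calls of a subroutine that estimates Bellman backups under the current policy. The analysis compares all value estimates with one value function of the true model, and needs no cover of policies or value functions.

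**Contribution 2.** In Section 4, we instantiate OEPO in tabular MDPs. It returns an $\epsilon$-optimal Markov policy in polynomial time from $\widetilde{\mathcal O}(H^3SA/\epsilon)$ trajectories. This improves both bounds above throughout the range $\epsilon\in(0,1]$.

**Contribution 3.** In Section 5, we instantiate OEPO in bilinear MDPs and obtain the sample complexity $\widetilde{\mathcal O}((H^5d_\phi+H^2d_\psi)/\epsilon)$. The features need not satisfy any norm condition.

**Contribution 4.** In Section 6, we prove that every algorithm needs $\Omega(H^3SA/\epsilon)$ trajectories once $\epsilon$ is below a numerical constant. This settles the tabular problem in all four parameters, up to logarithmic factors.

## 2 Preliminaries

This section defines the model and the objective. Appendix A compares our results and techniques with earlier work.

### 2.1 Finite-Horizon MDPs

The MDP has a state space $\mathcal S$ of size $S$, an action set $\mathcal A$ of size $A\ge2$, a horizon $H\ge2$, a known initial distribution $\rho$, and unknown transition kernels $P_1,\dots,P_{H-1}$. We write $x=(s,a)$ for a state-action pair and $P_hV(x)=\sum_{s'}P_h(s'\mid x)V(s')$. All value functions vanish at step $H+1$.

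A policy $\pi$ induces the state distribution $d_h^\pi$ and the state-action distribution $\mu_h^\pi$ at step $h$. The tuples $(\mu_h^\pi)_{h\le H}$ form a convex polytope, and each point of it is attained by a Markov policy.

For nonnegative vectors, let $\operatorname{Hel}(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$ be the squared Hellinger distance. Appendix F lists the properties that we use.

### 2.2 Maximum Visitation Entropy Exploration

Let $\operatorname{Ent}(p)=-\sum_xp(x)\log p(x)$.

**Definition 2.1 (MVEE).** The visitation entropy of a policy is $F(\pi)=\sum_{h=1}^H\operatorname{Ent}(\mu_h^\pi)$. We denote a Markov maximizer by $\pi^\star$ and its occupancy measures by $\mu_h^\star$.

### 2.3 Bilinear MDPs

**Definition 2.2 (Bilinear MDP; Yang and Wang, 2020).** The MDP is bilinear if $P_h(s'\mid x)=\phi(x)^\top\mathbf M_h\psi(s')$ for known maps $\phi:\mathcal S\times\mathcal A\to\mathbb R^{d_\phi}$ and $\psi:\mathcal S\to\mathbb R^{d_\psi}$ and unknown matrices $\mathbf M_h$.

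Every tabular MDP is bilinear with one-hot features, $d_\phi=SA$ and $d_\psi=S$. A linear MDP (Jin et al., 2020) is the case in which $\psi$ is one-hot.

Averaging the transition kernel over $\mu_{h-1}^\pi$ gives the factorization used by Lin et al. (2026). For a Markov policy and $h\ge2$,

$$
\mu_h^\pi(s,a)=\pi_h(a\mid s)\,d_h^\pi(s),\qquad d_h^\pi(s)=\mathbb E_{\mu_{h-1}^\pi}[\phi]^\top\mathbf M_{h-1}\psi(s).\tag{1}
$$

Hence $d_h^\pi$ lies in the known convex set $\mathcal P$ of state distributions of the form $c^\top\psi(\cdot)$.

### 2.4 Learning Objective

The agent collects trajectories from $\rho$ with policies of its choice and then outputs a policy $\hat\pi$. Let $\operatorname{SubOpt}(\pi)=F(\pi^\star)-F(\pi)$. An algorithm is $(\epsilon,\delta)$-PAC if $\operatorname{SubOpt}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$ in every MDP. Its sample complexity is the number of trajectories collected.

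Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1)$. The notation $\widetilde{\mathcal O}$ hides factors polylogarithmic in $S,A,H,d_\psi,1/\epsilon$ and $1/\delta$.

## 3 A Generic Framework for Maximum Entropy Exploration

### 3.1 Algorithm Design

For a sufficiently small numerical constant $c_0$, set

$$
\theta=c_0\Big(\frac{\epsilon}{HSA}\Big)^4,\quad L=\log\frac{SA}{\theta^2},\quad B=HL,\quad\eta=\frac1{4B},\quad K=\lceil4HL^2\rceil,
$$

and let $B_h=(H-h+1)L$. Since $L\le3\log(1/\theta)$ and $\sqrt\theta\log^2(1/\theta)\le16/e^2$, we have

$$
L\ge8,\qquad H^2L^2\theta\le20\sqrt{c_0}\,\epsilon.\tag{2}
$$

**Algorithm 1: Optimistic Entropy Policy Optimization (OEPO).** Let $\pi_1$ be uniform. For $k=1,\dots,2K$:

1. *Pseudo-reward estimation.* Collect $n_{\mathrm R}$ trajectories with $\pi_k$. For $h\ge2$, let $\hat p_h$ maximize the likelihood of their step-$h$ states over $\mathcal P$, and let $\hat p_1=\rho$. Set
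$$\hat d_{k,h}=(1-\theta)\hat p_h+\theta/S,\qquad\hat\mu_{k,h}(s,a)=\pi_{k,h}(a\mid s)\,\hat d_{k,h}(s),\qquad\widehat R_{k,h}=-\log\hat\mu_{k,h}.$$
2. *Optimistic backups.* Call a subroutine that collects fresh trajectories with $\pi_k$ and returns, for each $h<H$, a map $\widehat P_{k,h}:[0,B_{h+1}]^{\mathcal S}\to[0,B_{h+1}]^{\mathcal S\times\mathcal A}$. Let $\widehat P_{k,H}=0$.
3. *Soft evaluation.* For $h=H,\dots,1$, set
$$\widehat Q_{k,h}=\widehat R_{k,h}+\widehat P_{k,h}\widehat V_{k,h+1},\qquad\widehat V_{k,h}(s)=\frac1\eta\log\sum_a\pi_{k,h}(a\mid s)e^{\eta\widehat Q_{k,h}(s,a)}.$$
4. *Policy update.* Set
$$\pi_{k+1,h}(a\mid s)=(1-\theta)\,\pi_{k,h}(a\mid s)\,e^{\eta(\widehat Q_{k,h}(s,a)-\widehat V_{k,h}(s))}+\theta/A.$$

Return $(\pi_k,\hat\mu_k)$ for an independent uniform index $k\in\{K+1,\dots,2K\}$.

Since $\hat\mu_{k,h}\ge e^{-L}$, the pseudo-rewards lie in $[0,L]$. Thus $\widehat Q_{k,h}$ and $\widehat V_{k,h}$ take values in $[0,B_h]$. The maps in step 2 need not be linear. We require the following of them.

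**Assumption 3.1 (Optimistic Backups).** For every Markov input policy $\pi$, there are a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable costs $c_h(x)\ge0$ with three properties.

1. Given $\mathcal G$, the maps $\widehat P_1,\dots,\widehat P_{H-1}$ are independent.
2. For every fixed $V\in[0,B_{h+1}]^{\mathcal S}$ and every $x$, the conditional mean $b$ and variance $v$ of $\widehat P_hV(x)-P_hV(x)$ given $\mathcal G$ satisfy
$$b\ge-\theta,\qquad\min\{|b|,b^2\}+v/B\le c_h(x).$$
3. $\mathbb E\sum_{h<H}\langle\mu_h^\pi,c_h\rangle\le\Delta_{\mathrm V}$.

The costs are averaged only under the policy that collects the data, and the variance is divided by $B$.

**Policy Selection.** To obtain high confidence, run Algorithm 1 independently $J=\lceil\log_2(4/\delta)\rceil$ times, with outputs $(\pi^j,\hat\mu^j)$. Collect $n_{\mathrm S}=\lceil600JB^2\log(4J/\delta)/\epsilon\rceil$ trajectories, each from a uniformly random $\pi^j$. Return the policy $\pi^j$ with the largest empirical mean of

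$$
U_j=w_j\sum_h\log\frac1{\hat\mu_h^j(x_h)},\qquad w_j=\frac{\prod_h\pi_h^j(a_h\mid s_h)}{J^{-1}\sum_i\prod_h\pi_h^i(a_h\mid s_h)}.\tag{3}
$$

### 3.2 Sample Complexity

**Theorem 3.1.** Suppose that the MDP is bilinear and that Assumption 3.1 holds with $\Delta_{\mathrm V}\le10^{-5}\epsilon/L$. For a suitable $n_{\mathrm R}=\widetilde{\mathcal O}(Hd_\psi/\epsilon)$, OEPO with policy selection returns an $\epsilon$-optimal Markov policy with probability at least $1-3\delta/4$. It calls the backup subroutine $2JK=\widetilde{\mathcal O}(H)$ times and uses $\widetilde{\mathcal O}(H^2d_\psi/\epsilon)$ further trajectories.

### 3.3 Proof Sketch of Theorem 3.1

**The True-Model Counterpart.** Let $\pi^\circ$ maximize a slightly smoothed entropy in the true MDP, and let $V^\circ$ be the optimal value function for its pseudo-reward. Subtracting $V^\circ$ from the soft Bellman recursion leaves three terms at each step: a log-ratio of occupancy measures, an action gap, and a backup error.

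**Contraction.** We track the KL divergence $D_k$ between the trajectory laws of $\pi^\circ$ and $\pi_k$. Under $\pi^\circ$, the log-ratios contribute $\sum_h\operatorname{KL}(\mu_h^\circ\|\hat\mu_{k,h})$ to the progress of the update. Because $\hat\mu_k$ contains the policy as an exact factor, this sum is at least $D_k$.

**Cost of Optimism.** The progress is reduced by the average of $\widehat V_{k,1}-V_1^\circ$ under $\rho$. We bound this quantity by an exponential moment along a trajectory of $\pi_k$, stopped when the accumulated cost exceeds $B$. The bound contains no square root of an estimation error.

**Putting Everything Together.** In expectation, $D_k$ contracts by a factor $1-\eta/2$ until it reaches the level of the estimation errors. Appendix B gives the full proof.

## 4 Maximum Entropy Exploration in Tabular MDPs

### 4.1 Algorithm Design

Here $\mathcal P$ is the whole simplex, so $\hat p_h$ is the empirical state distribution. The backup subroutine has a batch size $n$ and a threshold $\Lambda=\lceil\log_2(8JKHSA/\delta)\rceil$.

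**Counting.** Collect $n$ trajectories with $\pi$, and let $N_h(x)$ count the visits to $x$ at step $h$. Call $(h,x)$ *known* if $N_h(x)\ge\Lambda$.

**Sampling.** Collect new trajectories with $\pi$ until every known $(h,x)$ with $h<H$ has received $N_h(x)$ new visits. If this needs more than $6n$ trajectories, abort the algorithm and return an arbitrary policy.

**Backups.** If $(h,x)$ is known, $\widehat P_hV(x)$ is the average of $V$ over its first $N_h(x)$ new successors. Otherwise, $\widehat P_hV(x)=B_{h+1}$.

### 4.2 Sample Complexity

**Theorem 4.1.** In tabular MDPs, OEPO with policy selection and the subroutine above is $(\epsilon,\delta)$-PAC for a suitable $n=\widetilde{\mathcal O}(H^2SA/\epsilon)$. It runs in polynomial time and always uses at most

$$
\widetilde{\mathcal O}\Big(\frac{H^3SA}{\epsilon}\Big)
$$

trajectories.

### 4.3 Proof Sketch of Theorem 4.1

Fixing the sample sizes in advance makes the backups independent across steps, although all steps use the same trajectories. A known pair has no bias and costs $B/N_h(x)$. An unknown pair has no variance and costs $B$. Thus $\Delta_{\mathrm V}=\widetilde{\mathcal O}(H^2SA/n)$, and Theorem 3.1 applies. The details are in Appendix C.

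## 5 Extension to Bilinear MDPs

### 5.1 Algorithm Design

For each $h<H$, collect a separate batch of $n$ trajectories with $\pi$ and keep their step-$h$ transitions $(x_i,s_i')$. Let $\Gamma_h=\sum_i\phi(x_i)\phi(x_i)^\top$, with pseudoinverse $\Gamma_h^+$. Define $u_h(x)=\phi(x)^\top\Gamma_h^+\phi(x)$ if $\phi(x)$ lies in the range of $\Gamma_h$, and $u_h(x)=\infty$ otherwise.

If $u_h(x)\ge1$, set $\widehat P_hV(x)=B_{h+1}$. Otherwise, set

$$
\widehat P_hV(x)=\operatorname{Clip}\Big(\phi(x)^\top\Gamma_h^+\sum_i\phi(x_i)V(s_i')+B\sqrt{Lu_h(x)},\ [0,B_{h+1}]\Big).
$$

### 5.2 Sample Complexity

**Theorem 5.1.** In bilinear MDPs, OEPO with policy selection and the subroutine above is $(\epsilon,\delta)$-PAC for a suitable $n=\widetilde{\mathcal O}(H^3d_\phi/\epsilon)$. Its sample complexity is

$$
\widetilde{\mathcal O}\Big(\frac{H^5d_\phi+H^2d_\psi}{\epsilon}\Big).
$$

Theorem 6.1 below, applied with one-hot features, shows that the linear dependence on $d_\phi/\epsilon$ cannot be improved. The powers of $H$ in the two bounds differ by two. The likelihood maximization is a concave program in $d_\psi$ variables with $S$ nonnegativity constraints, so we do not claim a running time independent of $S$.

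In linear MDPs, the bound becomes $\widetilde{\mathcal O}((H^5d_\phi+H^2S)/\epsilon)$. Some polynomial dependence on $S$ is then unavoidable (Remark E.2).

### 5.3 Proof Sketch of Theorem 5.1

The bonus makes the backup error nonnegative except with negligible probability. Its second moment is $\widetilde{\mathcal O}(B^2\min\{1,u_h(x)\})$. By exchangeability, $\min\{1,u_h\}$ has mean at most $2d_\phi/n$ under $\pi$. Hence $\Delta_{\mathrm V}=\widetilde{\mathcal O}(H^3d_\phi/n)$. The details are in Appendix D.

## 6 A Matching Lower Bound

### 6.1 Sample Complexity

**Theorem 6.1.** Let $S\ge5$, $A\ge2$, $H\ge4$ and $\epsilon\le10^{-5}$. For every $(\epsilon,1/8)$-PAC algorithm, there is a tabular MDP with a fixed initial state in which the expected number of trajectories is at least $10^{-7}H^3SA/\epsilon$. The output may be history-dependent or a mixture of policies.

Together, Theorems 4.1 and 6.1 show that the minimax sample complexity of MVEE is $\widetilde\Theta(H^3SA/\epsilon)$.

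### 6.2 Proof Sketch of Theorem 6.1

Each trajectory meets one of $\Theta(HS)$ decision points. There, the action shifts by $\pm\kappa$ the probability of entering a region with higher entropy for the remaining $\Theta(H)$ steps. The optimal action probabilities are therefore tilted by $\Theta(H\kappa)$, and misjudging a constant fraction of the $\Theta(HSA)$ signs costs $\Omega(H^2\kappa^2)$. Learning one sign takes $\Omega(\kappa^{-2})$ visits. Appendix E makes this precise with $\kappa\asymp\sqrt\epsilon/H$.

## 7 Conclusion

We determined the sample complexity of maximum visitation entropy exploration in tabular MDPs up to logarithmic factors, and extended the $\epsilon^{-1}$ rate to bilinear MDPs. The fast rate depends on the action being part of the entropy: for the entropy of the states alone, order $\epsilon^{-2}$ trajectories are necessary (Remark E.1). The optimal dependence on $H$ and $d_\psi$ in bilinear MDPs remains open.

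## References

- W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466, 2019.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 1975.
- O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. *ALT*, 2021.
- J. Forster, M. K. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
- E. Hazan, S. Kakade, K. Singh, A. Van Soest. Provably efficient maximum entropy exploration. *ICML*, 2019.
- C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.
- A. Kubo, K. Nakanishi, S. Ishii. A single deep preference-conditioned policy for learning Pareto coverage sets. arXiv:2605.08946, 2026.
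- M. Q. Lin, A. Magd, S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
- A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
- Q. Liu, G. Weisz, A. György, C. Jin, C. Szepesvári. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. *NeurIPS*, 2023.
- H. Lu, R. M. Freund, Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.
- B. M. Moreno, M. Brégère, P. Gaillard, N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. *AISTATS*, 2024.
- G. Neu, A. Jonsson, V. Gómez. A unified view of entropy-regularized Markov decision processes. arXiv:1705.07798, 2017.
- D. Tiapkin, D. Belomestny, D. Calandriello, É. Moulines, R. Munos, A. Naumov, P. Perrault, Y. Tang, M. Valko, P. Ménard. Fast rates for maximum entropy exploration. *ICML*, 2023.
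- W. H. Wong, X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 1995.
- L. Yang, M. Wang. Reinforcement learning in feature space: Matrix bandit, kernels, and regret bound. *ICML*, 2020.
- Y. Yang, A. Barron. An asymptotic property of model selection criteria. *IEEE Transactions on Information Theory*, 1998.
- T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. *NeurIPS*, 2021.
- H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. *ICML*, 2025.
- H. Zhou, S. Li, A. Braverman, W. Zhang. Provable benefits of regularization: Fast rates for adversarial imitation learning. arXiv:2609.35698, 2026.

## A Additional Related Work

**Maximum Entropy Exploration.** The table omits logarithmic factors. Its first two rows are the conversions to the episodic setting given by Tiapkin et al. (2023).

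| Result | MDP | Trajectories |
|---|---|---|
| Hazan et al. (2019) | Tabular | $H^4S^2A/\epsilon^3+S^3/\epsilon^6$ |
| Cheung (2019) | Tabular | $H^4S^2A/\epsilon^2+H^3S/\epsilon^3$ |
| Tiapkin et al. (2023) | Tabular | $H^3S^2A/\epsilon^2$ |
| Tiapkin et al. (2023) | Tabular | $H^2SA/\epsilon^2+H^8S^4A/\epsilon$ |
| Theorem 4.1 | Tabular | $H^3SA/\epsilon$ |
| Theorem 6.1 (lower bound) | Tabular | $H^3SA/\epsilon$ |
| Theorem 5.1 | Bilinear | $(H^5d_\phi+H^2d_\psi)/\epsilon$ |

**Concave Utilities.** From Lin et al. (2026) we take the factorized occupancy estimate, the loop that evaluates its pseudo-reward optimistically, and the idea of comparing value estimates with true-model counterparts. Their counterpart changes with the iteration and is handled by covering. Ours is a single function attached to the optimum. Their results apply to the smoothed entropy $-\sum(\mu+\tau)\log(\mu+\tau)$, with a factor $\tau^{-2}$ in the off-policy sample complexity. This factor is polynomial in $SA$ once $\tau$ is small enough to resolve occupancies of size $1/(SA)$.

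Steps 3 and 4 of Algorithm 1 are the mirror descent update of Moreno et al. (2024); see also Neu et al. (2017). Without estimation error, its linear convergence for the entropy is an instance of the theory of Lu et al. (2018). Kubo et al. (2026) also use relative smoothness over occupancy measures. What is new here is the control of estimation and exploration errors in Lemmas B.3 and B.4.

**Fast Rates under Regularization.** For a fixed reward with a policy regularizer, $\epsilon^{-1}$ rates are known online (Tiapkin et al., 2023; Zhao et al., 2025), and Liu (2026) gives sharp rates with a simulator. Zhou et al. (2026) obtain an $\epsilon^{-1}$ rate for a regularized imitation game. These objectives differ from the visitation entropy.

**Standard Tools.** Lemma B.1 is a bracketing argument in the style of Wong and Shen (1995). Section 5 uses one batch per step as in Liu et al. (2023), and an exchangeability argument as in Forster and Warmuth (2002). The waiting state in Appendix E is adapted from Domingues et al. (2021).

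## B Deferred Details and Proofs for Section 3

### B.1 Pseudo-Reward Estimation

Since $\mu_h^{\pi_k}$ and $\hat\mu_{k,h}$ share their policy factor, the estimation error is

$$
Y_k:=\sum_h\operatorname{KL}(\mu_h^{\pi_k}\|\hat\mu_{k,h})=\sum_h\operatorname{KL}(d_h^{\pi_k}\|\hat d_{k,h}).
$$

**Lemma B.1.** Given $\pi_k$, for every $\zeta\in(0,1)$, with probability at least $1-\zeta$,

$$
Y_k\le\Delta_{\mathrm R}(\zeta):=H(L+2)\Big[\frac{4\big(d_\psi\log(3Sn_{\mathrm R})+\log(H/\zeta)+1\big)}{n_{\mathrm R}}+2\theta\Big].
$$

Moreover, $\mathbb EY_k\le\Delta_{\mathrm R}:=\Delta_{\mathrm R}(1/e)$.

*Proof.* Fix $h\ge2$, and write $n=n_{\mathrm R}$, $d=d_h^{\pi_k}$ and $r=1/(Sn)$. The set $\mathcal P$ lies in the unit sup-norm ball of a space of dimension at most $d_\psi$. It therefore has an internal $r$-cover of size $\mathcal N\le(3/r)^{d_\psi}$.

For each center $p_0$, the vector $q=p_0+r$ has total mass $1+1/n$. For the observed states $s_1,\dots,s_n$,

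$$
\mathbb E\prod_i\sqrt{\frac{q(s_i)}{d(s_i)}}=\Big(1+\frac1{2n}-\frac{\operatorname{Hel}(q,d)}2\Big)^n\le\exp\Big(\frac{1-n\operatorname{Hel}(q,d)}2\Big).
$$

By Markov's inequality and a union bound, with probability at least $1-\zeta/H$, every such $q$ whose product is at least one satisfies $n\operatorname{Hel}(q,d)\le1+2\log(H\mathcal N/\zeta)$.

By (1), $d\in\mathcal P$, so the likelihood of $\hat p_h$ is at least that of $d$. Some $q$ dominates $\hat p_h$ pointwise. Its product is then at least one, and $\operatorname{Hel}(\hat p_h,q)\le\|q-\hat p_h\|_1=1/n$. Hence

$$
\operatorname{Hel}(\hat p_h,d)\le\frac{4(1+\log(H\mathcal N/\zeta))}n.
$$

This also holds at $h=1$, where $\hat p_1=d$. By convexity, mixing with the uniform distribution adds at most $2\theta$. Lemma F.1 converts the result into a KL bound at the cost of a factor $L+2$. A union bound over $h$ proves the first claim, and integrating the tail proves the second. ∎

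### B.2 The True-Model Counterpart

For a state-action distribution $\mu$, write $\tilde\mu=(1-\theta)\mu+\theta/(SA)$. Let $\pi^\circ$ be a Markov maximizer of $\widetilde F(\pi)=\sum_h\operatorname{Ent}(\tilde\mu_h^\pi)$, with occupancy measures $d_h^\circ$ and $\mu_h^\circ$. Its pseudo-reward is $R_h^\circ=-\log\tilde\mu_h^\circ\in[0,L]$.

Let $V_h^\circ$ and $Q_h^\circ$ be the ordinary optimal value functions of the true MDP with reward $R^\circ$. They take values in $[0,B]$. Define the action gaps and their expected sum by

$$
g_h(s,a)=V_h^\circ(s)-Q_h^\circ(s,a)\ge0,\qquad G(\pi)=\sum_h\langle\mu_h^\pi,g_h\rangle.
$$

For a trajectory $(x_1,\dots,x_H)$, let $\bar g=\min\{B,\sum_hg_h(x_h)\}$.

**Lemma B.2.** We have $G(\pi^\circ)=0$. For every Markov policy $\pi$, we have $G(\pi)\le2\mathbb E_\pi\bar g$ and

$$
\operatorname{SubOpt}(\pi)\le G(\pi)+(L+2)\sum_h\operatorname{Hel}(\mu_h^\pi,\mu_h^\circ)+B\theta.\tag{4}
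$$

*Proof.* Telescoping gives $G(\pi)=\langle\rho,V_1^\circ\rangle-\sum_h\langle\mu_h^\pi,R_h^\circ\rangle$. First-order optimality of $\mu^\circ$ over the occupancy polytope says that $\pi^\circ$ maximizes the last sum. Hence $G(\pi^\circ)=0$, and $G(\pi)=\sum_h\langle\mu_h^\circ-\mu_h^\pi,R_h^\circ\rangle$.

Next, let $\sigma$ be the first step at which the partial sum of the gaps exceeds $B$, with $\sigma=H+1$ if there is none. The gaps before step $\sigma$ sum to at most $\bar g$. Given the trajectory through $x_\sigma$, the gaps from step $\sigma$ onward have expected sum at most $V_\sigma^\circ(s_\sigma)\le B$, again by telescoping. Since $B\mathbf 1\{\sigma\le H\}\le\bar g$, we obtain $G(\pi)\le2\mathbb E_\pi\bar g$.

Finally, concavity and the entropy bound for a mixture give

$$
\operatorname{Ent}(\mu)\le\operatorname{Ent}(\tilde\mu)\le\operatorname{Ent}(\mu)+\theta\log(SA)+\theta\log(e/\theta)\le\operatorname{Ent}(\mu)+\theta L.
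$$

Thus $\operatorname{SubOpt}(\pi)\le\widetilde F(\pi^\circ)-\widetilde F(\pi)+B\theta$. Since $\operatorname{Ent}(\tilde\mu_h^\pi)=\langle\tilde\mu_h^\pi,R_h^\circ\rangle-\operatorname{KL}(\tilde\mu_h^\pi\|\tilde\mu_h^\circ)$,

$$
\widetilde F(\pi^\circ)-\widetilde F(\pi)=(1-\theta)G(\pi)+\sum_h\operatorname{KL}(\tilde\mu_h^\pi\|\tilde\mu_h^\circ).
$$

Lemma F.1 and the joint convexity of $\operatorname{Hel}$ give (4). ∎

### B.3 The Cost of Optimism

Fix an iteration and drop the index $k$, writing $\pi=\pi_k$, $\mu_h=\mu_h^{\pi_k}$ and $Y=Y_k$. In this subsection, we condition on the earlier iterations, the data of step 1, and $\mathcal G$. The remaining randomness consists of the independent maps $\widehat P_h$. Set $c_H=0$.

**Splitting the Backup Error.** Let $\chi_h=\widehat P_h\widehat V_{h+1}-P_h\widehat V_{h+1}$, and let $\mathbb E_h$ denote expectation over $\widehat P_h$ alone. The function $\widehat V_{h+1}$ depends only on the maps at later steps. Assumption 3.1 therefore applies to the mean $b_h(x)$ and variance $v_h(x)$ of $\chi_h(x)$ under $\mathbb E_h$. Write

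$$
\chi_h=\beta_h+\xi_h,\qquad\beta_h=b_h\mathbf 1\{0\le b_h\le1\}.
$$

Then, pointwise in $x$,

$$
0\le\beta_h\le1,\qquad\beta_h^2\le c_h,\qquad\mathbb E_h\xi_h\ge-\theta,\qquad\mathbb E_he^{\xi_h/B}\le e^{c_h/B}.\tag{5}
$$

The first three claims are immediate. For the last, use $|\chi_h-b_h|\le B$ and $e^y\le1+y+y^2$ for $y\le1$ to get $\mathbb E_he^{\xi_h/B}\le\exp((b_h-\beta_h)/B+v_h/B^2)$. Then note that $b_h-\beta_h\le\min\{|b_h|,b_h^2\}$.

**Subtracting the Counterpart.** Define

$$
\ell_h=\widehat R_h-R_h^\circ=\log\frac{\tilde\mu_h^\circ}{\hat\mu_h},\qquad W_h=\widehat V_h-V_h^\circ,\qquad Z_h(s,a)=\widehat Q_h(s,a)-V_h^\circ(s).
$$

We have $|\ell_h|\le L$ and $Z_h\le B$. Step 3 of Algorithm 1 becomes

$$
Z_h=\ell_h-g_h+\chi_h+P_hW_{h+1},\qquad e^{\eta W_h(s)}=\sum_a\pi_h(a\mid s)e^{\eta Z_h(s,a)}.\tag{6}
$$

**Lemma B.3.** Under the conditioning above,

$$
\mathbb E\langle\rho,W_1\rangle\le4Y+\mathbb E\sum_h\langle\mu_h,\beta_h\rangle-\frac{G(\pi)}4+55\sum_h\langle\mu_h,c_h\rangle.
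$$

*Proof.* Draw an independent trajectory $(x_1,\dots,x_H)$ of $\pi$ in the true MDP. It is used only in the analysis. Let $y_h=(\ell_h-g_h+\chi_h)(x_h)$, and define

$$
M_h=\exp\Big(\eta\sum_{t<h}y_t+\eta Z_h(x_h)\Big),\qquad h=1,\dots,H+1,
$$

where the last term is zero at $h=H+1$. For fixed backup maps, (6) and Jensen's inequality give

$$
\mathbb E[M_{h+1}\mid x_1,\dots,x_h]=e^{\eta\sum_{t\le h}y_t}\,P_h\big(e^{\eta W_{h+1}}\big)(x_h)\ge M_h.
$$

Thus $(M_h)$ is a submartingale. Its initial mean is $\langle\rho,e^{\eta W_1}\rangle\ge1+\eta\langle\rho,W_1\rangle$.

Let $T$ be the first $h$ with $\sum_{t\le h}c_t(x_t)>B$, or $H+1$ if there is none. This stopping time does not depend on the backup maps. Optional stopping gives

$$
\mathbb E\langle\rho,W_1\rangle\le4B\,(\mathbb EM_T-1).
$$

Put $\Xi=\sum_{h<T}\xi_h(x_h)+3B\mathbf 1\{T\le H\}$. We claim that

$$
\frac1\eta\log M_T\le\sum_{h=1}^H\ell_h(x_h)+\sum_{h=1}^H\beta_h(x_h)-\bar g+\Xi.
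$$

If $T=H+1$, this follows from $\bar g\le\sum_hg_h(x_h)$. If $T\le H$, use $\beta_h\ge0$ and the three bounds

$$
Z_T\le B,\qquad\sum_{h<T}\ell_h\le\sum_{h\le H}\ell_h+B,\qquad-\sum_{h<T}g_h\le B-\bar g.
$$

Since $\eta=1/(4HL)$, convexity of the exponential now yields

$$
M_T\le\frac1{4H}\sum_he^{\ell_h(x_h)/L}+\frac1{4H}\sum_he^{\beta_h(x_h)/L}+\frac14e^{-\bar g/B}+\frac14e^{\Xi/B}.
$$

Consequently, $\mathbb E\langle\rho,W_1\rangle$ is at most

$$
\underbrace{L\sum_h\langle\mu_h,e^{\ell_h/L}-1\rangle}_{\text{(I)}}+\underbrace{L\,\mathbb E\sum_h\langle\mu_h,e^{\beta_h/L}-1\rangle}_{\text{(II)}}+\underbrace{B\,\mathbb E[e^{-\bar g/B}-1]}_{\text{(III)}}+\underbrace{B\,\mathbb E[e^{\Xi/B}-1]}_{\text{(IV)}}.
$$

**Bounding Term (I).** Let $p=L/(L-1)\le8/7$ and $t(x)=\mu_h(x)/\hat\mu_h(x)\le e^L$. The weighted AM–GM inequality gives

$$
\langle\mu_h,e^{\ell_h/L}\rangle=\sum_x(\tilde\mu_h^\circ)^{1/L}(\hat\mu_ht^p)^{1/p}\le\frac1L+\frac1p\sum_x\hat\mu_ht^p.
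$$

On $(0,e^L]$, the second derivative of $t^p$ is at most $p(p-1)e^p/t$, because $(p-1)L=p$. Integrating twice from $t=1$ gives

$$
t^p\le1+p(t-1)+p(p-1)e^p\,(t\log t-t+1).
$$

Hence $\langle\mu_h,e^{\ell_h/L}\rangle\le1+(p-1)e^p\operatorname{KL}(\mu_h\|\hat\mu_h)$, and $\text{(I)}\le pe^pY\le4Y$.

**Bounding Term (II).** By (5), $L(e^{\beta_h/L}-1)\le\beta_h+\beta_h^2\le\beta_h+c_h$.

**Bounding Term (III).** Since $e^{-y}\le1-y/2$ on $[0,1]$, Lemma B.2 gives $\text{(III)}\le-\mathbb E\bar g/2\le-G(\pi)/4$.

**Bounding Term (IV).** Condition on the trajectory, which fixes $T$. The variable $\xi_h(x_h)$ depends only on $\widehat P_h,\dots,\widehat P_{H-1}$. Integrating out $\widehat P_1,\widehat P_2,\dots$ in this order and using (5),

$$
\mathbb E[e^{\Xi/B}\mid x_1,\dots,x_H]\le\exp\Big(\frac1B\sum_{h<T}c_h(x_h)+3\cdot\mathbf 1\{T\le H\}\Big).
$$

Let $C=B^{-1}\sum_{h\le H}c_h(x_h)$. If $T=H+1$, then $C\le1$ and the right side is at most $1+2C$. Otherwise $C>1$, and the right side is at most $e^4\le1+54C$. Thus $\text{(IV)}\le54\sum_h\langle\mu_h,c_h\rangle$.

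Adding the four bounds proves the lemma. ∎

### B.4 Contraction

Define $\bar\Delta=5\Delta_{\mathrm R}+59\Delta_{\mathrm V}+9HB\theta$ and

$$
D_k=\sum_h\mathbb E_{s\sim d_h^\circ}\operatorname{KL}\big(\pi_h^\circ(\cdot\mid s)\,\|\,\pi_{k,h}(\cdot\mid s)\big),\qquad X_k=\sum_h\operatorname{KL}(\mu_h^\circ\|\hat\mu_{k,h}).
$$

The chain rule for the factorized estimate, and the triangle inequality for the Hellinger distance, give

$$
X_k=D_k+\sum_h\operatorname{KL}(d_h^\circ\|\hat d_{k,h})\ge D_k,\qquad\sum_h\operatorname{Hel}(\mu_h^{\pi_k},\mu_h^\circ)\le2X_k+2Y_k.\tag{7}
$$

**Lemma B.4.** The output $\hat\pi$ of Algorithm 1 satisfies $\mathbb E\operatorname{SubOpt}(\hat\pi)\le13L\bar\Delta$.

*Proof.* We keep the notation of Section B.3 for iteration $k$, and now take unconditional expectations.

**One Iteration.** The update satisfies $\log(\pi_{k+1,h}/\pi_{k,h})\ge\eta(Z_h-W_h)-2\theta$. Average this under $\mu_h^\circ$, sum over $h$, and telescope using (6) and $G(\pi^\circ)=0$:

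$$
\frac{D_k-D_{k+1}}\eta\ge\sum_h\langle\mu_h^\circ,\ell_h+\beta_h+\xi_h\rangle-\langle\rho,W_1\rangle-8HB\theta.
$$

Since $\tilde\mu_h^\circ\ge(1-\theta)\mu_h^\circ$, we have $\sum_h\langle\mu_h^\circ,\ell_h\rangle\ge X_k-2H\theta$. By (5), the terms $\xi_h$ contribute at least $-H\theta$ in expectation. Lemma B.3 then gives

$$
\frac{\mathbb E[D_k-D_{k+1}]}\eta\ge\mathbb E\Big[X_k+\frac{G(\pi_k)}4-\sum_h\langle\mu_h-\mu_h^\circ,\beta_h\rangle\Big]-4\Delta_{\mathrm R}-55\Delta_{\mathrm V}-9HB\theta.
$$

Pointwise,

$$
(\mu_h-\mu_h^\circ)\beta_h\le2\big(\sqrt{\mu_h}-\sqrt{\mu_h^\circ}\big)\sqrt{\mu_h}\,\beta_h\le\tfrac14\big(\sqrt{\mu_h}-\sqrt{\mu_h^\circ}\big)^2+4\mu_h\beta_h^2.
$$

By (5) and (7), $\sum_h\langle\mu_h-\mu_h^\circ,\beta_h\rangle\le(X_k+Y_k)/2+4\sum_h\langle\mu_h,c_h\rangle$. Therefore

$$
\mathbb ED_{k+1}\le\mathbb ED_k-\eta\,\mathbb E\Big[\frac{X_k}2+\frac{G(\pi_k)}4\Big]+\eta\bar\Delta.\tag{8}
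$$

**The First $K$ Iterations.** By (7) and (8), $\mathbb ED_{k+1}\le(1-\eta/2)\mathbb ED_k+\eta\bar\Delta$. We have $D_1\le H\log A\le B$ and $(1-\eta/2)^K\le e^{-L/2}\le\theta$. Hence $\mathbb ED_{K+1}\le B\theta+2\bar\Delta\le3\bar\Delta$.

**The Last $K$ Iterations.** Summing (8) and using $\eta K\ge L\ge8$,

$$
\frac1K\sum_{k=K+1}^{2K}\mathbb E\Big[\frac{X_k}2+\frac{G(\pi_k)}4\Big]\le\frac{3\bar\Delta}{\eta K}+\bar\Delta\le2\bar\Delta.
$$

By (4) and (7), $\operatorname{SubOpt}(\pi_k)\le6L\,(X_k/2+G(\pi_k)/4)+3LY_k+B\theta$. The average expected suboptimality is thus at most $12L\bar\Delta+3L\Delta_{\mathrm R}+B\theta\le13L\bar\Delta$. ∎

### B.5 Policy Selection

Let $\alpha=\epsilon/8$. For candidate $j$, write $\mu_h^j$ for its true occupancy measures, $\sigma_j=\operatorname{SubOpt}(\pi^j)$, and $Y^j=\sum_h\operatorname{KL}(\mu_h^j\|\hat\mu_h^j)$.

**Lemma B.5.** Suppose that $Y^j\le\alpha$ for all $j$ and $\sigma_i\le\alpha$ for some $i$. Then the selected policy is $\epsilon$-optimal with probability at least $1-\delta/4$.

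*Proof.* Let $\mathbb P^j$ be the trajectory law of $\pi^j$. Expectations below are taken under the average of these laws. The transition probabilities cancel in likelihood ratios, so $w_j\in[0,J]$ is the density of $\mathbb P^j$ with respect to this average. Write (3) as $U_j=w_jR^j$, where $R^j\in[0,B]$. Then $\mathbb EU_j=F(\pi^j)+Y^j$.

Fix $j$ with $\sigma_j>\epsilon$. We have $\mathbb E[U_i-U_j]\ge\sigma_j-2\alpha\ge\sigma_j/2$. We next bound the second moment of

$$
U_i-U_j=(w_i-w_j)R^j+w_i(R^i-R^j).
$$

By the chain rule and Lemma F.2, $\operatorname{KL}(\mathbb P^j\|\mathbb P^{\pi^\star})\le\sum_h\operatorname{KL}(\mu_h^j\|\mu_h^\star)\le\sigma_j$, and likewise for $i$. The triangle inequality gives

$$
\operatorname{Hel}(\mathbb P^i,\mathbb P^j)\le4\sigma_j,\qquad\sum_h\operatorname{Hel}(\hat\mu_h^i,\hat\mu_h^j)\le4(3\alpha+\sigma_j)\le6\sigma_j.
$$

The first bound implies $\mathbb E(w_i-w_j)^2\le4J\operatorname{Hel}(\mathbb P^i,\mathbb P^j)\le16J\sigma_j$.

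For the other term, use $|z|\le(2+|z|)\,|1-e^{-z/2}|$ with $z=\log(\hat\mu_h^i/\hat\mu_h^j)\in[-L,L]$. Pointwise,

$$
\sqrt{\mu_h^i}\,|z|\le L\Big|\sqrt{\mu_h^i}-\sqrt{\hat\mu_h^i}\Big|+(L+2)\Big|\sqrt{\hat\mu_h^i}-\sqrt{\hat\mu_h^j}\Big|.
$$

By $w_i\le J$ and the Cauchy–Schwarz inequality over the steps,

$$
\mathbb E\,w_i^2(R^i-R^j)^2\le JH\big[2L^2\alpha+12(L+2)^2\sigma_j\big]\le19JHL^2\sigma_j.
$$

Thus $\mathbb E(U_i-U_j)^2\le70JB^2\sigma_j$, while $|U_i-U_j|\le JB$. By Bernstein's inequality, the empirical mean of $U_i-U_j$ is nonpositive with probability at most $\exp(-n_{\mathrm S}\sigma_j/(600JB^2))\le\delta/(4J)$. A union bound over $j$ completes the proof. ∎

### B.6 Analysis of Sample Complexity: Proof of Theorem 3.1

By (2) and Lemma B.1, a small enough $c_0$ and a large enough $n_{\mathrm R}=\widetilde{\mathcal O}(Hd_\psi/\epsilon)$ ensure

$$
5\Delta_{\mathrm R}+9HB\theta\le\frac{\epsilon}{416L},\qquad\Delta_{\mathrm R}\Big(\frac\delta{4J}\Big)\le\frac\epsilon8.
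$$

By assumption, $59\Delta_{\mathrm V}\le\epsilon/(416L)$ as well. Lemma B.4 gives $\mathbb E\sigma_j\le\epsilon/16$, so each run has $\sigma_j\le\epsilon/8$ with probability at least $1/2$. All $J$ runs fail with probability at most $\delta/4$.

The output index of each run is independent of its data. Hence, by Lemma B.1, some $Y^j$ exceeds $\epsilon/8$ with probability at most $\delta/4$. Lemma B.5 contributes another $\delta/4$.

Outside the backup subroutine, the algorithm uses $2JKn_{\mathrm R}+n_{\mathrm S}=\widetilde{\mathcal O}(H^2d_\psi/\epsilon)$ trajectories. ∎

## C Deferred Details and Proofs for Section 4

**Lemma C.1.** Without the abort rule, the subroutine of Section 4.1 satisfies Assumption 3.1 with $\Delta_{\mathrm V}=2\Lambda BHSA/n$. Its sampling stage needs more than $6n$ trajectories with probability at most $HSA\,2^{-\Lambda}$.

*Proof.* Let $\mathcal G$ be generated by the counting stage. We realize the sampling stage by giving each $(h,x)$ its own i.i.d. sequence of successors drawn from $P_h(\cdot\mid x)$, consumed in the order of the visits. Every known pair has positive probability under $\pi$, so the stage ends almost surely. The map $\widehat P_h$ is a function of $\mathcal G$ and the step-$h$ sequences alone. This proves conditional independence.

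Take $c_h(x)=2B\Lambda/(N_h(x)+1)$. A known pair has $b=0$ and $v/B\le B/N_h(x)\le c_h(x)$. An unknown pair has $v=0$ and $0\le b\le B\le c_h(x)$. For $N\sim\operatorname{Bin}(n,p)$, we have $\mathbb E[p/(N+1)]\le1/(n+1)$. Summing over $(h,x)$ gives the value of $\Delta_{\mathrm V}$.

For the last claim, fix $(h,x)$ with $p=\mu_h^\pi(x)$, and write $N=N_h(x)$. Let $N'\sim\operatorname{Bin}(6n,p)$ count its visits in $6n$ new trajectories. By independence,

$$
\Pr(N\ge\Lambda,\ N'<N)\le\mathbb E\big[2^{N-\Lambda}\,2^{N-N'}\big]=2^{-\Lambda}(1+3p)^n(1-p/2)^{6n}\le2^{-\Lambda}.
$$

A union bound finishes the proof. ∎

*Proof of Theorem 4.1.* Take $n=\lceil2\cdot10^5\Lambda L^2H^2SA/\epsilon\rceil$, so that $\Delta_{\mathrm V}\le10^{-5}\epsilon/L$. By Theorem 3.1, the algorithm without the abort rule succeeds with probability at least $1-3\delta/4$. The two versions coincide unless some call aborts, which has probability at most $2JKHSA\,2^{-\Lambda}\le\delta/4$.

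Each call uses at most $7n$ trajectories. The total is at most $14JKn+\widetilde{\mathcal O}(H^2S/\epsilon)=\widetilde{\mathcal O}(H^3SA/\epsilon)$. Every step is an explicit computation on the samples and on tables of size $HSA$. ∎

## D Deferred Details and Proofs for Section 5

**Lemma D.1.** The subroutine of Section 5.1 satisfies Assumption 3.1 with $\Delta_{\mathrm V}=4LB^2Hd_\phi/n$.

*Proof.* Let $\mathcal G$ be generated by the retained pairs $x_i$ of all batches. Given $\mathcal G$, the retained successors are independent, and so are the maps $\widehat P_h$. Take $c_h(x)=2LB^2\min\{1,u_h(x)\}$.

If $u=u_h(x)\ge1$, then $v=0$ and $0\le b\le B\le c_h(x)$. Otherwise, the weights $\gamma_i=\phi(x)^\top\Gamma_h^+\phi(x_i)$ satisfy $\sum_i\gamma_i\phi(x_i)=\phi(x)$ and $\sum_i\gamma_i^2=u$. Since $P_hV$ is linear in $\phi$, the error before clipping is

$$
\nu+B\sqrt{Lu},\qquad\nu=\sum_i\gamma_i\big(V(s_i')-P_hV(x_i)\big).
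$$

The true value $P_hV(x)$ lies in the clipping interval. Clipping therefore does not increase the absolute error, and it keeps a nonnegative error nonnegative.

Hoeffding's inequality gives $\Pr(\nu<-B\sqrt{Lu}\mid\mathcal G)\le e^{-2L}$. Hence $b\ge-Be^{-2L}\ge-\theta$, by (2). Also, $\nu$ is centered with variance at most $B^2u$, so $b^2+v\le(L+1)B^2u\le c_h(x)$.

To average the costs, draw an independent pair $x_{n+1}\sim\mu_h^\pi$. Its leverage score among the $n+1$ feature vectors is

$$
\phi(x_{n+1})^\top\big(\Gamma_h+\phi(x_{n+1})\phi(x_{n+1})^\top\big)^+\phi(x_{n+1})=\frac{u_h(x_{n+1})}{1+u_h(x_{n+1})},
$$

where the ratio equals one if $u_h=\infty$. The $n+1$ leverage scores are exchangeable and sum to at most $d_\phi$. Since $\min\{1,u\}\le2u/(1+u)$, we get $\mathbb E\langle\mu_h^\pi,\min\{1,u_h\}\rangle\le2d_\phi/n$. Summing over $h$ proves the lemma. ∎

*Proof of Theorem 5.1.* Take $n=\lceil4\cdot10^5L^4H^3d_\phi/\epsilon\rceil$ and apply Theorem 3.1. The $2JK$ calls use at most $2JKHn=\widetilde{\mathcal O}(H^5d_\phi/\epsilon)$ trajectories. ∎

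## E Deferred Details and Proofs for Section 6

*Proof of Theorem 6.1.* Set $\kappa=50\sqrt\epsilon/H$, so that $H\kappa\le1/5$ and $\kappa\le1/20$. Let $H_0=\lfloor H/2\rfloor$.

**The Instances.** There are one waiting state, $S-4$ decision states and three absorbing states. The agent starts in the waiting state. At step $h<H_0$, regardless of the action, it leaves this state with probability $1/(H_0-h)$ and moves to a uniform decision state. Each trajectory thus meets exactly one *context* $z=(h,s)$, where $2\le h\le H_0$ and $s$ is a decision state. The context is uniform over $M=(H_0-1)(S-4)$ possibilities.

After action $a$ in context $z$, the agent moves to each of the first two absorbing states with probability $p(z,a)/2$, and otherwise to the third. Group the actions into $\lfloor A/2\rfloor$ pairs. For a sign vector $\sigma\in\{\pm1\}^N$ with $N=M\lfloor A/2\rfloor\ge MA/3$, let

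$$
p(z,2i-1)=\tfrac12+\kappa\sigma_{z,i},\qquad p(z,2i)=\tfrac12-\kappa\sigma_{z,i}.
$$

An unpaired action has $p(z,a)=1/2$. Transitions at unreachable step-state pairs are fixed arbitrarily and do not depend on $\sigma$.

**The Optimal Policy.** Outside the contexts, actions do not affect transitions, so an optimal policy is uniform there. Let $m_t$ be the mass on the absorbing states at step $t$, which does not depend on the policy. Let

$$
y_t=\frac1M\sum_{z=(h,s):\,h<t}\ \sum_a\pi(a\mid z)p(z,a)
$$

be the mass on the first two of them. For such policies, up to an additive constant,

$$
F(\pi)=\frac1M\sum_z\operatorname{Ent}(\pi(\cdot\mid z))-\sum_{t=3}^H\Big[y_t\log\frac{y_t}2+(m_t-y_t)\log(m_t-y_t)\Big].\tag{9}
$$

Since $|y_t/m_t-1/2|\le1/20$, the derivative of (9) in $y_t$ satisfies

$$
\log\frac{2(m_t-y_t)}{y_t}\in\Big[\log\frac{18}{11},\log\frac{22}9\Big]\subset[0.4,1].
$$

Let $\lambda_h$ be the sum of these derivatives over $t>h$ at the optimum. For $2\le h\le H_0$, we have $\lambda_h\in[H/5,H]$. The first-order conditions give

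$$
\pi^\star(a\mid z)\propto\exp\big(\lambda_h(p(z,a)-\tfrac12)\big),
$$

with a normalizing constant at most $2A$. Within each pair, let $a^+$ and $a^-$ be the actions with the larger and smaller value of $p(z,\cdot)$. Then

$$
\sqrt{\pi^\star(a^+\mid z)}-\sqrt{\pi^\star(a^-\mid z)}\ge\frac{\lambda_h\kappa}{\sqrt{2A}}\ge\sqrt{\frac{50\epsilon}A}.\tag{10}
$$

**Reduction to Sign Estimation.** The history before the context has the same law in every instance. So the action distribution $\hat\pi(\cdot\mid z)$ of the output policy can be computed without knowing $\sigma$, even if that policy is history-dependent. Estimate each sign by declaring the action with the larger probability under $\hat\pi$ to be $a^+$, breaking ties arbitrarily. Let $\mathrm{Err}$ be the fraction of wrong signs.

If a sign is wrong, then $\hat\pi(a^+\mid z)\le\hat\pi(a^-\mid z)$. By (10), this pair contributes at least $25\epsilon/A$ to $\operatorname{Hel}(\hat\pi(\cdot\mid z),\pi^\star(\cdot\mid z))$. Lemmas F.1 and F.2 give

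$$
\operatorname{SubOpt}(\hat\pi)\ge\frac1M\sum_z\operatorname{Hel}\big(\hat\pi(\cdot\mid z),\pi^\star(\cdot\mid z)\big)\ge\frac{25\epsilon}{AM}\,N\,\mathrm{Err}\ge\frac{25}3\,\epsilon\,\mathrm{Err}.
$$

In particular, $\mathrm{Err}\ge1/8$ implies $\operatorname{SubOpt}(\hat\pi)>\epsilon$.

**The Testing Bound.** Suppose that the expected number of trajectories is at most $N/(18\kappa^2)$ in every instance. We use the divergence decomposition (Domingues et al., 2021, Lemma 5). For an almost surely finite stopping time, the KL divergence between the laws of the observations in two MDPs equals the sum over $(h,x)$ of the expected number of visits in the first MDP times the KL divergence between the two transition distributions.

Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped, and let $n_j$ count the uses of the corresponding pair of actions in its context. Then

$$
\operatorname{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})=2\kappa\log\frac{1+2\kappa}{1-2\kappa}\ \mathbb E_\sigma n_j\le9\kappa^2\,\mathbb E_\sigma n_j.
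$$

Each trajectory contributes to at most one $n_j$, so the average of these divergences over $j$ is at most $1/2$. By Pinsker's and Jensen's inequalities, the total variation distance between $\mathbb P_\sigma$ and $\mathbb P_{\sigma^j}$ is at most $1/2$ on average over $\sigma$ and $j$.

For uniform $\sigma$, it follows that $\mathbb E\,\mathrm{Err}\ge1/4$, and therefore $\Pr(\mathrm{Err}\ge1/8)\ge1/7$. This contradicts the $(\epsilon,1/8)$-PAC property.

**Putting Everything Together.** Since $H_0-1\ge H/5$ and $S-4\ge S/5$, we have $N\ge HSA/75$. In some instance, the expected number of trajectories exceeds

$$
\frac N{18\kappa^2}=\frac{NH^2}{45000\,\epsilon}\ge10^{-7}\,\frac{H^3SA}\epsilon.\qquad∎
$$

**Remark E.1 (State Entropy).** Consider the objective $\sum_h\operatorname{Ent}(d_h^\pi)$ in the same instances with $A=2$. The first sum in (9) disappears, and the optimal policy always plays $a^+$. Each wrong sign lowers $y_t$ by at least $\kappa/M$ at every later step, and so costs at least $H\kappa/(5M)$. With $\kappa=41\epsilon/H$, the event $\mathrm{Err}\ge1/8$ costs more than $\epsilon$. The testing bound then shows that $\Omega(H^3S/\epsilon^2)$ trajectories are necessary.

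**Remark E.2 (Linear MDPs).** Take $H=A=d_\phi=2$, with $\phi(s,a)$ the indicator vector of $a$ and $S$ divisible by three. Partition the states at random into sets of sizes $S/3$ and $2S/3$. Assign the sets to the two actions in random order, and let each action lead to the uniform distribution on its set. The optimal first action has probability proportional to the square root of the size of its set. By Lemma F.2, any policy with small enough constant suboptimality reveals the order.

The first $n$ successors of both actions are all distinct with probability $1-\mathcal O(n^2/S)$. Given this event, they form a uniform list of distinct states under either order. Hence $\Omega(\sqrt S)$ trajectories are necessary.

## F Useful Properties and Technical Tools

The function $\operatorname{Hel}$ is jointly convex, its square root satisfies the triangle inequality, and $\operatorname{Hel}(p,q)\le\|p-q\|_1$. The two lemmas below are known. We include their short proofs.

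**Lemma F.1 (see Yang and Barron, 1998).** For probability vectors, $\operatorname{Hel}(p,q)\le\operatorname{KL}(p\|q)$. If $p\le e^Lq$ pointwise, then $\operatorname{KL}(p\|q)\le(L+2)\operatorname{Hel}(p,q)$.

*Proof.* By Jensen's inequality, $\operatorname{KL}(p\|q)\ge-2\log\sum\sqrt{pq}\ge2-2\sum\sqrt{pq}=\operatorname{Hel}(p,q)$.

For the second claim, put $y=\sqrt{p/q}$ and $f(y)=2y^2\log y-y^2+1$, so that $\operatorname{KL}(p\|q)=\sum qf(y)$. On $[0,1]$, the function $2(y-1)^2-f(y)$ has derivative $-4(y\log y-y+1)\le0$ and vanishes at one. On $[1,\infty)$, the function $(2+2\log y)(y-1)^2-f(y)$ vanishes at one together with its derivative, and its second derivative is $6-4/y-2/y^2\ge0$. Thus $f(y)\le(L+2)(y-1)^2$ whenever $y^2\le e^L$. ∎

**Lemma F.2 (Pythagorean Inequality; Csiszár, 1975).** Every policy $\pi$ satisfies

$$
\sum_h\operatorname{KL}(\mu_h^\pi\|\mu_h^\star)\le\operatorname{SubOpt}(\pi).
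$$

*Proof.* For $t\in(0,1)$, the point $\mu^t=(1-t)\mu^\star+t\mu^\pi$ lies in the occupancy polytope, and

$$
\operatorname{Ent}(\mu_h^t)=(1-t)\big[\operatorname{Ent}(\mu_h^\star)+\operatorname{KL}(\mu_h^\star\|\mu_h^t)\big]+t\big[\operatorname{Ent}(\mu_h^\pi)+\operatorname{KL}(\mu_h^\pi\|\mu_h^t)\big].
$$

Summing over $h$ and using the optimality of $\mu^\star$ gives $\sum_h\operatorname{KL}(\mu_h^\pi\|\mu_h^t)\le\operatorname{SubOpt}(\pi)$. Letting $t\to0$ proves the claim. ∎
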